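# EXACT RESTORATION OF CARTOON IMAGES IN FINITELY MANY BREGMAN ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which clean images are reproduced exactly, after finitely many steps, by the iterative total variation denoising procedure of Osher, Burger, Goldfarb, Xu, and Yin. We answer this for planar images with finitely many gray values whose level lines are piecewise $C^2$ Jordan curves inside the domain, disjoint within each level. For every value of the scale parameter $\lambda$, such an image is reproduced exactly if and only if no level line has a corner. No convexity is assumed, and lines of different levels may touch. For noisy versions of the images without corners, the discrepancy principle stops after a number of steps that is bounded independently of the noise level. For binary images with an interior $C^2$ edge, in Lipschitz domains of any dimension $d\ge2$, the number of steps is of exact order $1/\lambda$ as $\lambda\to0$, and the inverse scale space flow reaches the image in finite time.

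**Key words.** Bregman iteration, total variation, finite termination, level sets, discrepancy principle, inverse scale space

**AMS subject classifications.** 47A52, 49Q20, 65J22, 68U10

## 1. Introduction

This paper determines which cartoon images are reproduced exactly by the Bregman iteration for total variation denoising. Let $\Omega\subset\mathbb R^2$ be a bounded domain, let $J(u)=\int_\Omega|Du|$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. Given data $f$ and $\lambda>0$, the procedure of Osher, Burger, Goldfarb, Xu, and Yin [15] starts from $p_0=0$ and computes

$$
(1.1)\qquad u_k=\operatorname*{arg\,min}_u\Big\{J(u)-\langle p_{k-1},u\rangle+\frac\lambda2\|u-f\|^2\Big\},\qquad p_k=p_{k-1}+\lambda(f-u_k).
$$

The first step is the Rudin–Osher–Fatemi (ROF) model [16], which alters every nonconstant image. An example in [15, section 2.1] shows that the later steps can undo this damage completely. If $f$ is the indicator of a disk in the plane, then $u_k=f$ after finitely many steps, however small $\lambda$ is. The same paper observes that the indicator of a square is never an iterate. This suggests the following question:

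*For which clean images $f=g$ does (1.1) give $u_k=g$ after finitely many steps?*

The disk is an eigenfunction, meaning that a multiple of $g$ lies in $\partial J(g)$. Exact recovery by (1.1), or by its continuous-time limit, is known for eigenfunctions [2] and for suitably orthogonal sums of them [17]. This is a narrow class. A bounded connected set whose indicator is an eigenfunction in $\mathbb R^2$ must be convex, and even an elongated ellipse does not qualify [1]. Finite termination is also known for the $\ell^1$ norm in finite dimensions [18]. Under the *source condition* $\partial J(g)\ne\emptyset$, the general theory gives errors of order $1/k$ and, at noise level $\delta$, stopping indices of order $1/\delta$ [5, 12].

We consider *cartoons*, that is, images with finitely many gray values whose level lines are piecewise $C^2$ Jordan curves inside $\Omega$. The precise definition is in section 2.2. We prove three results.

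- For every $\lambda>0$, a cartoon is reproduced exactly if and only if no level line has a corner. For cartoons, the source condition is thus equivalent to finite termination (Theorem 3.4).
- For a noisy cartoon without corners, the stopping index of the discrepancy principle stays bounded as $\delta\to0$. If there is a corner, it tends to infinity (Theorem 3.5).
- For the indicator of a set with $C^2$ boundary, compactly contained in a bounded Lipschitz domain in $\mathbb R^d$, $d\geq2$, the number of steps lies between $t_0/\lambda$ and $T/\lambda+3$, with $t_0,T>0$ independent of $\lambda$. The inverse scale space flow of [4] reaches such an image in finite time (Theorem 3.6 and Corollary 3.7).

For large $\lambda$, termination is elementary. The difficulty lies in the case of small $\lambda$, which is the regime recommended in [15]. The early iterates then have edges in the wrong places, and their level lines may cross the true edges. A point on the wrong side of a level line accumulates $p_k$ at a fixed rate, which would be impossible in the long run if the misclassified sets were nested. However, these sets might move and shrink forever, and no rate of convergence excludes this. We exclude it by following the one-sided limits of $p_k$ at each edge point and fixing the level sets one at a time, from the brightest down.

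## 2. Level sets and iterative regularization

Except in Theorem 3.5, the data are clean, $f=g$. Inclusions between sets hold up to null sets, and all bounds and limits of functions are essential ones. We write $P(F)=J(\chi_F)$ and refer to [13] for sets of finite perimeter.

### 2.1. Tight sets

This subsection is valid in any dimension $d$. Let

$$\mathcal K=\{p\in L^2(\Omega):\langle p,v\rangle\le J(v)\text{ for all }v\in L^2(\Omega)\}.$$

Then $p\in\partial J(u)$ if and only if $p\in\mathcal K$ and $\langle p,u\rangle=J(u)$. The optimality condition for (1.1) is $p_k\in\partial J(u_k)$. Equivalently, $p_k$ is the projection of $p_{k-1}+\lambda f$ onto $\mathcal K$.

Every $p\in\mathcal K$ has mean zero and satisfies $\int_Fp\le P(F)$ for all $F$. We call $F$ *tight for $p$* if equality holds. The sets $\emptyset$ and $\Omega$ are always tight, and the complement of a tight set is tight for $-p$.

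If $p\in\partial J(u)$, then every set $\{u>\alpha\}$ is tight for $p$. This follows from the coarea formula for almost every $\alpha$, and from lower semicontinuity for the others (cf. [8, Proposition 3]).

We call $G\subset S$ an *isolated part* of $S$ if every point of $\Omega$ has a neighborhood in which $G$ or $S\setminus G$ is null. The choice $G=S$ is allowed.

**PROPOSITION 2.1.** *Let $F$ be tight for $p\in\mathcal K$.*

(a) *If $F'$ is tight for $p'\in\mathcal K$ and $G$ is an isolated part of $F\setminus F'$, then $\int_G(p-p')\ge0$.*

(b) *Let $U\subset\Omega$ be open, and let $B$ have $C^1$ boundary in $U$. Let $z$ be a Lipschitz field on $U$, with $|z|\le1$, that equals the inner normal of $B$ on $\partial B\cap U$. If $G=(B\setminus F)\cap U$ lies in a compact subset of $U$, then $\int_Gp\le-\int_G\operatorname{div}z$.*

*Proof.* (a) Near each point, the pair $(F\setminus G,F'\cup G)$ coincides with $(F,F')$ or with $(F\cap F',F\cup F')$. Perimeter is local and is submodular on every open set. Hence

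$$\int_{F\setminus G}p+\int_{F'\cup G}p'\le P(F\setminus G)+P(F'\cup G)\le P(F)+P(F')=\int_Fp+\int_{F'}p'.$$

(b) The reduced boundary of $G$ consists of a part $S_1\subset\partial B$, where its inner normal is $z$, and a remainder $S_2$ lying in the reduced boundary of $F$. Since $F$ and $G$ are disjoint,

$$\int_Gp\le P(F\cup G)-P(F)\le\mathcal H^{d-1}(S_1)-\mathcal H^{d-1}(S_2)\le-\int_G\operatorname{div}z.$$

The last inequality follows from the Gauss–Green formula. □

Let $F=\{u_k>\alpha\}$. Comparing $F$ in (a) with $\emptyset$ and with $\Omega$, both of which are tight for $p_{k-1}$, we obtain the following rule.

(2.1) *An isolated part of $F$ contained in $\{g\le\alpha\}$ is null. So is an isolated part of $\Omega\setminus F$ contained in $\{g>\alpha\}$.*

**PROPOSITION 2.2.** *Let $E=\{g>\alpha\}$ and $F=\{u_k>\alpha\}$. Then*

$$(2.2)\qquad \lambda\int_{E\triangle F}|u_k-g|\le P(E)-\int_Ep_{k-1}.$$

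*In particular, if $E$ is tight for $p_j$, then $\{u_k>\alpha\}=E$ for all $k>j$.*

*Proof.* Since $F$ is tight for $p_k$ and $p_{k-1}\in\mathcal K$, we have $\lambda\int_F(g-u_k)\ge0$. Since $p_k\in\mathcal K$, we have $\lambda\int_E(g-u_k)\le P(E)-\int_Ep_{k-1}$. Subtraction gives (2.2). If its right-hand side vanishes, then $F=E$, so $E$ is also tight for $p_k$. The last assertion follows by induction. □

The cases $E=\emptyset$ and $E=\Omega$ give the maximum principle $\inf g\le u_k\le\sup g$. Hence each $p_k$ is bounded if $g$ is.

### 2.2. Cartoon images

We call $g$ a *cartoon* if it takes finitely many values $a_0<\dots<a_m$, $m\ge1$, and each level set $E_i=\{g\ge a_i\}$, $1\le i\le m$, has the following form. Up to a null set, $E_i$ is open, and its boundary $\Gamma_i$ in $\Omega$ consists of finitely many disjoint Jordan curves contained in $\Omega$, with $E_i$ on exactly one side of each. Each curve is made of finitely many regular arcs that are $C^2$ up to their endpoints.

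A *corner* is a point where the unit tangent of such a curve jumps. Jumps of the curvature are not corners. Curves of different levels may touch or overlap along arbitrary sets. We put

$$\Gamma=\bigcup_i\Gamma_i,\qquad \mu=\min_i(a_i-a_{i-1}),\qquad \alpha_i=\tfrac12(a_{i-1}+a_i),\qquad E_{m+1}=\emptyset.$$

The next statement is essentially known (cf. [14, 10, 8]).

**PROPOSITION 2.3.** *If a cartoon $g$ has a corner, then $\partial J(g)=\emptyset$. Otherwise there is a bounded $p^\dagger\in\partial J(g)$.*

*Proof.* Let $x$ be a corner of $\Gamma_i$. For small $r$, replacing $\Gamma_i\cap B(x,r)$ by a chord lowers the perimeter by at least $cr$, with $c>0$. If $E_i$ were tight for some $p$, this would give $cr\le\int_{B(x,r)}|p|$. The right-hand side is $o(r)$, since $p\in L^2$.

If there is no corner, the inner normal of $E_i$ extends to a compactly supported Lipschitz field $z$ with $|z|\le1$. The Gauss–Green formula gives $P(E_i)\le P(F)+\Lambda|F\triangle E_i|$ for all $F$, where $\Lambda$ bounds $|\operatorname{div}z|$ for all $i$. By the coarea formula, $g$ minimizes $J(v)+\Lambda\|v-g\|_{L^1}$. The sum rule for subdifferentials yields $p^\dagger\in\partial J(g)$ with $|p^\dagger|\le\Lambda$. □

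*Example.* Suppose that $g$ has no corners and $\lambda\mu>2\Lambda$. Let $F=\{u_1>\alpha_i\}$. Then $p_1\le-\lambda\mu/2<p^\dagger$ on $F\setminus E_i$, and $p_1\ge\lambda\mu/2>p^\dagger$ on $E_i\setminus F$. By Proposition 2.1(a), both sets are null. Thus every $E_i$ is tight for $p_1$, and $u_2=g$ by Proposition 2.2.

## 3. Analysis of finite termination

In sections 3.1 and 3.2 and in Proposition 3.3, $g$ is a cartoon without corners and $\lambda>0$ is arbitrary.

We use the following regularity theorem [13, Theorems 21.8 and 28.1]. *If a planar set $F$ satisfies $P(F)\le P(G)+M|F\triangle G|$ for all $G$ and some $M<\infty$, then it has an open representative which, near each boundary point in $\Omega$, is the epigraph of a $C^1$ function in suitable Cartesian coordinates.* Since $p_k$ is bounded, this applies to every set $\{u_k>\alpha\}$, and we always use that representative.

### 3.1. Behavior away from the edges

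Consider the Bregman distance

$$D_k=J(g)-\langle p_k,g\rangle=\sum_i(a_i-a_{i-1})\Big(P(E_i)-\int_{E_i}p_k\Big).$$

Since $\langle p_k-p^\dagger,u_k\rangle\ge0$, we have

$$\|p_{k-1}-p^\dagger\|^2-\|p_k-p^\dagger\|^2\ge2\lambda\langle p_k-p^\dagger,u_k-g\rangle\ge2\lambda D_k.$$

This gives the standard bounds

$$(3.1)\qquad \|p_k\|\le2\|p^\dagger\|,\qquad \sum_kD_k<\infty.$$

In the plane they imply a local maximum principle with summable errors.

**PROPOSITION 3.1.** *There is $C=C(g,\lambda)$ such that, whenever $B(x,2r)\subset\Omega$,*

$$\inf_{B(x,2r)}g-Cr^{-2}D_{k-1}\le u_k\le\sup_{B(x,2r)}g+Cr^{-2}D_{k-1}\qquad\text{in }B(x,r).$$

*Proof.* By the symmetry $g\mapsto-g$, it suffices to prove the upper bound. Let $M=\sup_{B(x,2r)}g$ and $\alpha>M$. Suppose that $F=\{u_k>\alpha\}$ contains a point $x'\in B(x,r)$. Put $B_t=B(x',t)$ and $A=|F\cap B_r|$.

Every circle $\partial B_t$ with $0<t<r$ meets $\overline F$, since otherwise $F\cap B_t$ would violate (2.1). So each of these circles lies in $F$ or meets $\partial F$. The radii of the first kind have total measure at most $\sqrt{A/\pi}$. Hence

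$$r/2\le\sqrt{A/\pi}+P(F;B_{r/2}).$$

Comparing the tight set $F$ with $F\setminus B_t$ gives, for almost every $t$,

$$P(F;B_t)\le\mathcal H^1(F\cap\partial B_t)+\int_{F\cap B_t}p_k.$$

We average over $r/2<t<r$ and use (3.1) and $A\le\pi r^2$ to obtain

$$P(F;B_{r/2})\le 2A/r+\|p_k\|\sqrt A\le2(\sqrt\pi+\|p^\dagger\|)\sqrt A.$$

Thus $A\ge cr^2$, with $c>0$ independent of $k$. On $F\cap B_r$ we have $g\le M<\alpha<u_k$, so (2.2) gives $\lambda(\alpha-M)cr^2\le D_{k-1}/\mu$. □

### 3.2. Limits at the edges

Fix $x\in\Gamma$. Since the level sets are nested, all curves $\Gamma_i$ through $x$ have the same inner normal there. Choose Cartesian coordinates $(s,y)$ centered at $x$, with this normal pointing upward. Near $x$, the corresponding level sets are $E_i=\{y>\gamma_i(s)\}$, with $\gamma_i(0)=\gamma_i'(0)=0$.

We treat the two *sides* $s>0$ and $s<0$ separately. On a given side, let $b_0<\dots<b_n$ be the values that $g$ takes on sets of positive measure arbitrarily near $x$. Near $x$ on that side, $g=b_l$ on the *layer*

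$$L_l=\{w_l(s)<y<w_{l+1}(s)\}.$$

Here $w_0=-\infty$, $w_{n+1}=+\infty$, and $w_l=\gamma_i$ when $l\ge1$ and $b_l=a_i$. Let $\kappa_l$ be the one-sided limit of $w_l''$ at $0$, and put $\kappa_0=-\infty$, $\kappa_{n+1}=+\infty$. Then $\kappa_l\le\kappa_{l+1}$. The values $b_0$ and $b_n$ are the same on both sides. Intermediate layers occur only where level lines touch, and they need not be connected.

We call a bounded function $h$ *layered* if it is continuous in $\Omega\setminus\Gamma$ and has the following properties at every $x\in\Gamma$:

- on each side, $h$ has a limit $h[l]$ at $x$ from within each layer $L_l$;
- $h[0]\le\dots\le h[n]$;
- $h[0]$ and $h[n]$ do not depend on the side.

The function $g$ is layered, and so are nonnegative linear combinations of layered functions.

**PROPOSITION 3.2.** *All $u_k$ and $p_k$ are layered. At every $x\in\Gamma$, on each side, and for $1\le l\le n$,*

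$$(3.2)\qquad u_k[l-1]<u_k[l]\quad\Longrightarrow\quad p_k[l-1]\le\kappa_l\le p_k[l].$$

*Proof.* We use induction, starting from $p_0=0$. Assume that $p_{k-1}$ is layered. Then so is $h=p_{k-1}+\lambda g$. Write $u=u_k$, so that $p_k=h-\lambda u$.

The set $F_\alpha=\{u>\alpha\}$ minimizes both $P(F)-\int_Fp_k$ and $\int_F(\alpha-u)$. It therefore minimizes $P(F)-\int_F(h-\lambda\alpha)$. Suppose that locally $F_\alpha=\{y>\phi(s)\}$, and let

$$\kappa(\phi)=\Big(\phi'/\sqrt{1+\phi'^2}\Big)'.$$

Compare $\phi$ with $\phi\pm t\xi$, where $\xi\ge0$ is a test function, and let $t\downarrow0$. Fatou's lemma gives

$$(3.3)\qquad \liminf_{y\uparrow\phi(s)}h(s,y)-\lambda\alpha\ \le\ \kappa(\phi)(s)\ \le\ \limsup_{y\downarrow\phi(s)}h(s,y)-\lambda\alpha$$

in the sense of distributions. Hence $\phi$ is locally $C^{1,1}$ and (3.3) holds almost everywhere.

Fix $x\in\Omega$, and let $u_*\le u^*$ be the lower and upper limits of $u$ at $x$. If they agree, all assertions at $x$ follow from the properties of $h$. Assume that $u_*<u^*$. For $\alpha\in(u_*,u^*)$, the nested sets $F_\alpha$ all have $x$ as a boundary point, and so have a common inner normal $\nu$ there. In coordinates with $\nu$ pointing upward, they are the epigraphs of functions $\phi_\alpha$ such that

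$$(3.4)\qquad \phi_\alpha(0)=\phi_\alpha'(0)=0,\qquad \phi_\alpha\le\phi_\beta\ \text{ near }0\text{ if }\alpha<\beta.$$

*Step 1: $x\in\Gamma$, and $\nu$ is the inner normal of the level sets of $g$.* Otherwise, one of three cases occurs. If $x\notin\Gamma$, then $h$ is continuous at $x$. If the $s$-axis is transversal to $\Gamma$, a small sector around its positive half lies in the top or the bottom region, where $h$ has a limit. If $\nu$ is the outer normal, then for $s>0$ the function $h$ is nonincreasing in $y$ up to an error $o(1)$.

In each case, for $\alpha<\beta$, (3.3) gives

$$\kappa(\phi_\beta)\le\kappa(\phi_\alpha)-\lambda(\beta-\alpha)+o(1)\qquad\text{as }s\downarrow0.$$

Integration yields $\phi_\beta<\phi_\alpha$ for small $s>0$, contrary to (3.4). In particular, $u$ is continuous off $\Gamma$.

*Step 2: few level lines enter a given layer.* We work on the side $s>0$; the other side is treated in the same way. Put $\theta_l(\alpha)=h[l]-\lambda\alpha$. By (3.3) and the ordering of the limits $h[l]$,

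$$(3.5)\qquad \begin{aligned}\phi_\alpha''&\ge\theta_l(\alpha)-o(1)&&\text{a.e. on }\{\phi_\alpha>w_l\},\\ \phi_\alpha''&\le\theta_l(\alpha)+o(1)&&\text{a.e. on }\{\phi_\alpha<w_{l+1}\}.\end{aligned}$$

Call $\alpha$ *$l$-exceptional* if both sets in (3.5) accumulate at $0$. We claim that there are at most three such levels. Discard the at most two levels for which $\theta_l(\alpha)\in\{\kappa_l,\kappa_{l+1}\}$, and let $\alpha$ be any other $l$-exceptional level.

Suppose that $\theta_l>\kappa_l$. Then $\phi_\alpha>w_l$ on a whole interval $(0,r)$. This is trivial for $l=0$. For $l\ge1$ and small $r$, the function $\phi_\alpha-w_l$ is strictly convex wherever it is positive in $(0,r)$. It therefore cannot be positive between two zeros. Since it vanishes at $0$ and is positive at points tending to $0$, it is positive throughout.

It follows that $\phi_\alpha\ge(\theta_l-o(1))s^2/2$. As $\phi_\alpha<w_{l+1}$ at points tending to $0$, we get $\theta_l\le\kappa_{l+1}$, and hence $\theta_l<\kappa_{l+1}$.

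By symmetry, $\theta_l<\kappa_{l+1}$ implies $\phi_\alpha\le(\theta_l+o(1))s^2/2$ and $\theta_l>\kappa_l$. One of the two hypotheses holds, because $\kappa_l\le\kappa_{l+1}$. So both hold, and

$$\phi_\alpha(s)=(\theta_l(\alpha)+o(1))\,s^2/2.$$

Since $\theta_l$ is strictly decreasing in $\alpha$, (3.4) allows this for at most one level. This proves the claim.

*Step 3: existence of the limits.* Let $l\le l'$. If the upper limit of $u$ in $L_l$ exceeded its lower limit in $L_{l'}$, every level strictly between the two would be $l$-exceptional. By Step 2 this is impossible. Hence the limits $u[l]$ exist and are nondecreasing in $l$.

The top layer contains a sector which, near $x$, lies in $F_\alpha$ for each $\alpha<u^*$. Thus $u[n]=u^*$ on both sides. Likewise $u[0]=u_*$. So $u$ is layered.

*Step 4: jumps.* If $u[l-1]<\alpha<u[l]$, then $\phi_\alpha=w_l$ for small $s>0$. The open sets $\{w_l>w_{l-1}\}$ and $\{w_l<w_{l+1}\}$ accumulate at $0$, so (3.5) gives

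$$\theta_{l-1}(\alpha)\le\kappa_l\le\theta_l(\alpha).$$

Letting $\alpha\downarrow u[l-1]$ on the left and $\alpha\uparrow u[l]$ on the right proves (3.2). If instead $u[l-1]=u[l]$, then $p_k[l]-p_k[l-1]=h[l]-h[l-1]\ge0$. In both cases $p_k[l-1]\le p_k[l]$, so $p_k$ is layered. □

### 3.3. Exact restoration

The next proposition turns convergence of a level line into an exact inclusion, using a one-sided bound on $p_k$.

**PROPOSITION 3.3.** *Let $x\in\Gamma_i$, let $E_i=\{y>\gamma_i(s)\}$ in a neighborhood $V$ of $x$, and let $F_k=\{u_k>\alpha_i\}$ and $\omega>0$.*

(a) *If $p_k\ge\kappa(\gamma_i)(s)+\omega$ on $V\cap(E_i\setminus F_k)$ for all large $k$, then $E_i\setminus F_k$ is null in a fixed neighborhood of $x$ for all large $k$.*

(b) *If $p_k\le\kappa(\gamma_i)(s)-\omega$ on $V\cap(F_k\setminus E_i)$ for all large $k$, then $F_k\setminus E_i$ is null in a fixed neighborhood of $x$ for all large $k$.*

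*Proof.* Choose $r$ so that $U=\{|s|<r,\ |y-\gamma_i(s)|<r\}$ has compact closure in $V$. Take a smooth $\xi\ge0$ that vanishes on $[-r/2,r/2]$, is positive at $\pm r$, and is so small in $C^2$ that

$$\kappa(\gamma_i+\xi)\le\kappa(\gamma_i)+\omega/2.$$

Let $B=\{y>\gamma_i+\xi\}$, and let $z$ be its inner normal, extended to be independent of $y$. Then $-\operatorname{div}z=\kappa(\gamma_i+\xi)$.

By Proposition 3.1, every compact subset of the open set $E_i$ lies in $F_k$ for large $k$. Hence $G=(B\setminus F_k)\cap U$ lies in a compact subset of $U$ for large $k$. On $G$ we have $p_k\ge-\operatorname{div}z+\omega/2$, so $G$ is null by Proposition 2.1(b). Since $B=E_i$ near $x$, this proves (a).

The same argument applied to the complements, with $-p_k$ in place of $p_k$, proves (b). □

**THEOREM 3.4 (exact data).** *For a cartoon $g$ in a bounded planar domain, the following are equivalent:*

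(i) *$g$ has no corners;*

(ii) *$\partial J(g)\ne\emptyset$ in $L^2(\Omega)$;*

(iii) *for some $\lambda>0$, the iteration (1.1) with $f=g$ gives $u_k=g$ for some $k$;*

(iv) *for every $\lambda>0$ there is $k_0$ such that $u_k=g$ for all $k\ge k_0$.*

*Proof.* Clearly (iv) implies (iii). Also (iii) implies (ii), because $p_k\in\partial J(u_k)$, and (ii) implies (i) by Proposition 2.3.

Assume (i) and fix $\lambda$. By Proposition 2.2, it suffices to show that each $E_i$ is tight for some $p_k$. We use downward induction on $i$, starting from $E_{m+1}=\emptyset$.

Suppose that $E_{i+1}$ is tight for $p_{k_1}$. Then $\{u_k>a_i\}=E_{i+1}$ for $k>k_1$. Consequently,

$$(3.6)\qquad p_k\ge p_{k-1}\ \text{ on }\{g=a_i\},\qquad F_k:=\{u_k>\alpha_i\}\supset E_{i+1}\qquad(k>k_1).$$

*Step 1: $p_k$ reaches the curvature at every point of $\Gamma_i$.* Let $x\in\Gamma_i$, and consider a side on which $a_i$ occurs, say $a_i=b_l$. Then $l\ge1$. We claim that $p_j[l]\ge\kappa_l$ for some $j>k_1$.

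Suppose not. By (3.6), the sequence $p_k[l]$ is then eventually nondecreasing and bounded above, so $u_k[l]\to b_l$. By (3.2), $u_k[l-1]=u_k[l]$ for $k>k_1$. The increments of $p_k[l-1]$ therefore tend to $\lambda(b_{l-1}-b_l)<0$. Since $p_k$ is layered, $p_k[l']\to-\infty$ for all $l'<l$. Another application of (3.2) gives $u_k[0]=\dots=u_k[l]$ for large $k$. Thus

$$(3.7)\qquad p_k[0]\to-\infty,\qquad u_k[0]\to a_i.$$

We show that these two limits are incompatible. Write $b_0=a_{i'-1}$, so that $i'\le i$ and $x\in\Gamma_{i'}$. Near $x$ we have $g\ge b_0$, with equality outside $E_{i'}$. By Proposition 3.1, $u_k\ge b_0-CD_{k-1}$ in a fixed ball around $x$. By (3.1), there is therefore a constant $C'$ such that, in this ball,

$$p_k\le p_j+C'\quad\text{outside }E_{i'},\qquad\text{for all }k\ge j.$$

Choose $j$ with $p_j[0]<-C'-\|\kappa(\gamma_{i'})\|_\infty-1$. The limit $p_j[0]$ is the same on both sides. So there is a neighborhood of $x$ in which $p_k\le\kappa(\gamma_{i'})-1$ outside $E_{i'}$, for all $k\ge j$. Proposition 3.3(b) now gives $u_k[0]\le\alpha_{i'}<a_i$ for large $k$. This contradicts (3.7) and proves the claim.

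*Step 2: $E_i\subset F_k$ for large $k$.* Let $x\in\Gamma_i$. By Step 1 and (3.6), there are $j>k_1$ and a neighborhood $V$ of $x$ such that

$$p_j\ge\kappa(\gamma_i)(s)-\lambda\mu/4\qquad\text{on }V\cap\{g=a_i\}.$$

For $k>j$, the set $E_i\setminus F_k$ lies in $\{g=a_i\}$, and on it

$$p_k\ge p_{k-1}+\lambda\mu/2\ge p_j+\lambda\mu/2.$$

So Proposition 3.3(a) applies with $\omega=\lambda\mu/4$. By compactness, for all large $k$ the set $E_i\setminus F_k$ is null in a neighborhood of $\Gamma_i$. It is then an isolated part of $\Omega\setminus F_k$, and it is null by (2.1). Let $k_2$ be such that $E_i\subset F_k$ for all $k\ge k_2$.

*Step 3: $F_k=E_i$ for large $k$.* For $k>k_2$, the set $F_k\setminus F_{k-1}$ lies in $F_k\setminus E_i$, where $p_k-p_{k-1}\le-\lambda\mu/2$. By Proposition 2.1(a), it is null. The sets $F_k$ therefore decrease, and

$$p_k\le\|p_{k_2}\|_\infty-(k-k_2)\lambda\mu/2\qquad\text{on }F_k\setminus E_i.$$

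On the other hand, Proposition 2.1(a) gives $\int_{F_k\setminus E_i}(p_k-p^\dagger)\ge0$. As $p^\dagger$ is bounded, $F_k\setminus E_i$ is null for large $k$. Thus $E_i=F_k$ is tight for $p_k$, which completes the induction. □

Next we consider noisy data, $\|f-g\|\le\delta$, with iterates $u_k^\delta$ and $p_k^\delta$. For $\tau>1$, let $k_*$ be the first index with $\|u_k^\delta-f\|^2\le\tau\delta^2$. The case in which $k_*$ stays bounded as $\delta\to0$ is called degenerate in [12, section 4.3]. For cartoons without corners it is the only case that occurs.

**THEOREM 3.5 (noisy data).** *Fix $\lambda>0$ and $\tau>1$. If $g$ is a cartoon without corners and $k_0$ is as in Theorem 3.4, then*

$$\|u^\delta_{k_0+n}-f\|^2\le\Big(1+\frac{k_0^2}{n^2}\Big)\delta^2\quad(n\ge1),\qquad\text{and so}\qquad k_*\le k_0+\Big\lceil\frac{k_0}{\sqrt{\tau-1}}\Big\rceil.$$

*If $g$ is a cartoon with a corner, then $k_*\to\infty$ as $\delta\to0$, for every choice of the data.*

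*Proof.* We use a discrete form of the smoothing estimate for gradient flows (cf. [3]). Put

$$\eta=f-g,\qquad q_j=p^\delta_{k_0+j}-p_{k_0},\qquad e_j=u^\delta_{k_0+j}-g,\qquad d_j=-\langle q_j,g\rangle.$$

Then $q_j=q_{j-1}+\lambda(\eta-e_j)$. Since the projection onto $\mathcal K$ is nonexpansive, $\|q_0\|\le k_0\lambda\delta$. Since $p_{k_0}\in\partial J(g)$, we have $d_j\ge0$.

For $j\ge1$, both $q_j$ and $q_j-q_{j-1}$ have nonnegative scalar product with $u^\delta_{k_0+j}$. These two inequalities read

$$d_j\le\langle q_j,e_j\rangle,\qquad d_{j-1}-d_j\ge\lambda\big(\|e_j\|^2-\langle\eta,e_j\rangle\big).$$

For $V_j=\frac1{2\lambda}\|q_j-j\lambda\eta\|^2+jd_j\ge0$, they give

$$\begin{aligned}V_{j-1}-V_j&=\langle q_j-j\lambda\eta,e_j\rangle+\tfrac\lambda2\|e_j\|^2+(j-1)(d_{j-1}-d_j)-d_j\\ &\ge\tfrac\lambda2(2j-1)\big(\|u^\delta_{k_0+j}-f\|^2-\|\eta\|^2\big).\end{aligned}$$

The residuals are nonincreasing [15, Proposition 3.2]. Summation over $1\le j\le n$ therefore gives

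$$n^2\big(\|u^\delta_{k_0+n}-f\|^2-\|\eta\|^2\big)\le2V_0/\lambda\le k_0^2\delta^2.$$

For the last assertion, suppose that $k_*$ equals a fixed $k$ along a sequence of data with $\delta\to0$. Then $u_k^\delta\to g$. The $k$th iterate depends continuously on the data, so $u_k=g$. By Theorem 3.4, $g$ has no corners. □

### 3.4. Small scale parameters and the limiting flow

It is observed numerically in [15] that halving $\lambda$ roughly doubles the number of iterations. For binary images, we prove that the number of steps to exact restoration is indeed of order $1/\lambda$.

**THEOREM 3.6.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $E$ be a nonempty open set with $C^2$ boundary and $\overline E\subset\Omega$, and let $f=g=\chi_E$. There are $t_0,T>0$, depending only on $E$ and $\Omega$, such that for every $\lambda>0$ the first index $k_0$ with $u_{k_0}=g$ exists and satisfies*

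$$t_0/\lambda<k_0\le T/\lambda+3.$$

*Proof.* All constants below are independent of $\lambda$. As in Proposition 2.3, there is $p^\dagger\in\partial J(g)$ with $|p^\dagger|\le\Lambda$. Put

$$F_k=\{u_k>\tfrac12\},\qquad W_k^+=E\setminus F_k,\qquad W_k^-=F_k\setminus E.$$

Since $0\le u_k\le1$, the sequence $p_k$ is nondecreasing on $E$ and nonincreasing off $E$.

*Step 1: a uniform margin.* Let $\bar g$ be the mean of $g$. By the Poincaré inequality, $t_0(g-\bar g)\in\mathcal K$ for some $t_0>0$. As long as $k\lambda\le t_0$, we thus have $u_k=\bar g$ and $p_k=k\lambda(g-\bar g)$. This proves the lower bound.

With $c=\frac{t_0}2\min(\bar g,1-\bar g)$, we also have

$$(3.8)\qquad p_k\ge c\ \text{ on }W_k^+,\qquad p_k\le-c\ \text{ on }W_k^-\qquad(k\lambda\ge t_0).$$

For $\lambda\le t_0$ this follows by monotonicity from step $\lfloor t_0/\lambda\rfloor$. For $\lambda>t_0$ it follows from $|p_k|\ge\lambda/2$ on $W_k^\pm$.

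*Step 2: the sets $W_k^\pm$ approach $\partial E$.* By [15, (3.10)], $\|u_k-g\|^2\le2P(E)/(k\lambda)$. Hence $|W_k^\pm|\le8P(E)/(k\lambda)$.

Suppose that $B(x,\rho)\subset E$ and that $v(t)=|W_k^+\cap B(x,t)|$ is positive for all $t>0$. Compare $F_k$ with $F_k\cup B(x,t)$ and use $p_k\ge0$ on $E$. This gives $P(W_k^+\cap B(x,t))\le2v'(t)$ for almost every $t<\rho$. The isoperimetric inequality then yields $v(\rho)\ge c_d\rho^d$. The same holds for $W_k^-$ and balls in $\Omega\setminus E$.

So for each small $\rho$, once $k\lambda$ is large enough, both sets are null in $\{\rho<\operatorname{dist}(\cdot,\partial E)<2\rho\}$. By (2.1), they then lie within distance $\rho$ of $\partial E$.

*Step 3: separation.* Let $\zeta$ be the signed distance to $\partial E$, positive in $E$. It is $C^2$ on a compact tubular neighborhood $N\subset\Omega$ of $\partial E$. Put $H=-\Delta\zeta$ on $N$. Choose a smooth function $\xi$ with values in $[0,1]$ such that $\xi=0$ on $\{H\le c/4\}$ and $\xi=1$ on $\{H\ge c/2\}$. Let

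$$\psi=\zeta-\sigma\xi,\qquad z=\nabla\psi/|\nabla\psi|.$$

Here $\sigma>0$ is smaller than the width of $N$, and so small that $|\operatorname{div}z+H|\le c/4$ on $N$.

For large $k\lambda$, Step 2 gives $W_k^+\subset\{0<\zeta<\sigma\}$. On $G=W_k^+\cap\{\psi>0\}$ we then have $\xi<1$, and hence $-\operatorname{div}z\le3c/4$. By (3.8) and Proposition 2.1(b), $G$ is null. Thus $\xi>0$ on $W_k^+$. The symmetric argument applies to $W_k^-$. We conclude that there is $T_1>0$ with

$$W_k^+\subset N\cap\{H\ge c/4\},\qquad W_k^-\subset N\cap\{H\le-c/4\}\qquad(k\lambda\ge T_1).$$

*Step 4: termination.* Let $k_1=\lceil T_1/\lambda\rceil$ and $k>k_1$. The two compact sets in Step 3 are disjoint, so $W_k^+\setminus W_{k-1}^+$ is an isolated part of $F_{k-1}\setminus F_k$. On it, $p_k-p_{k-1}\ge\lambda/2$, so it is null by Proposition 2.1(a).

Therefore the sets $W_k^+$ decrease, and $p_k\ge(k-k_1)\lambda/2$ on $W_k^+$. Since $\int_{W_k^+}(p^\dagger-p_k)\ge0$, the set $W_k^+$ is null once $(k-k_1)\lambda>2\Lambda$. The same holds for $W_k^-$. Then $E$ is tight for $p_k$, and $u_{k+1}=g$. This proves the upper bound with $T=T_1+2\Lambda$. □

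The inverse scale space flow [4] is

$$p'(t)=g-u(t),\qquad p(t)\in\partial J(u(t)),\qquad p(0)=0.$$

It is the gradient flow of the functional $\Phi$ that equals $-\langle p,g\rangle$ on $\mathcal K$ and $+\infty$ elsewhere. The iteration (1.1) is its implicit Euler scheme, and the set of minimizers of $\Phi$ is $\partial J(g)$.

**COROLLARY 3.7.** *Under the assumptions of Theorem 3.6, $u(t)=g$ for $t>T$.*

*Proof.* By the exponential formula [3, Chapter IV], $p(t)$ is the limit in $L^2$, as $k\to\infty$, of the iterates $p_k$ computed with $\lambda=t/k$. If $t>T$, these lie in the closed set $\partial J(g)$ for large $k$. So $p(t)$ minimizes $\Phi$, and the flow is stationary. □

### 3.5. Related work and limitations

The usual criterion for finite termination of an implicit scheme is that $\Phi$ have a weak sharp minimum [11]. This requires the subgradients of $\Phi$ at nonminimizers to be bounded away from zero, and it fails for the images of Theorem 3.6. To see this, extend the inner normal of $E$ to a compactly supported Lipschitz field $z$ with $|z|<1$ off $\partial E$. Translate $g$ and $z$ slightly to obtain $g'$ and $z'$. Then $-\operatorname{div}z'$ lies in $\partial J(g')$ but not in $\partial J(g)$, and $g'-g$ is an arbitrarily small subgradient of $\Phi$ there.

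Several of our tools come from the study of a single ROF step. Step 1 of Proposition 3.2 adapts the touching argument of Caselles, Chambolle, and Novaga [6, 7]. The ordering of the limits of $p_k$ is a pointwise relative of the fact that ROF does not increase jumps; see [9] and the references there. The use of $L^2$ bounds on subgradients to locate planar level lines follows Chambolle, Duval, Peyré, and Poon [8]. The example in section 2.2 rests on the exact penalization property of smooth sets used by Chan and Esedoglu [10].

The source condition does not imply finite termination for general images. On the unit square, let $g(x)=\min\{1,(3x_1-1)_+\}$. Then

$$3\big(\chi_{\{x_1>2/3\}}-\chi_{\{x_1<1/3\}}\big)\in\partial J(g).$$

Every $p_k$ is bounded, and it is continuous by Step 1 of Proposition 3.2. If $p_k\in\partial J(g)$, then $\int_{\{x_1>t\}}p_k=1$ for $1/3<t<2/3$. By continuity, $p_k$ then has mean zero on the segment $x_1=2/3$.

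However, $p_k\ge\lambda(1-u_1)$ on $\{g=1\}$, and $\sup u_1<1$. Indeed, $F=\{u_1>\alpha\}$ satisfies $P(F)\le\lambda(1-\alpha)|F|$ and $|F|\le1/(2\alpha)$, so the relative isoperimetric inequality makes it null for $\alpha$ near $1$. This ramp is therefore never reproduced exactly.

Two questions remain open. First, exact restoration of an image with finitely many gray values forces its level lines to be $C^{1,1}$, while our proof of the converse uses one-sided limits of the curvature. We do not know whether $C^{1,1}$ alone suffices for every $\lambda$. Second, for small $\lambda$, Theorem 3.4 gives no bound on $k_0$. We have proved the order $1/\lambda$, and termination of the flow, only for the binary images of Theorem 3.6.
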